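\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\vm}{V_{\operatorname{Max}}}
\newcommand{\emx}{E_{\operatorname{Max}}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\walks}{\operatorname{walks}}
\newcommand{\minwalks}{\operatorname{minwalks}}

\begin{document}

\title{Linear Programs that Mirror Strategy Improvement Can Need Exponentially Many Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maat showed that strategy improvement in a nondegenerate longest shortest path problem or sink parity game is the simplex algorithm on a linear program whose feasible bases are the admissible strategies. That program has doubly exponential coefficients. We prove that no formulation with these properties avoids them. First, we construct sink parity games with $m$ edges and only three Player 0 nodes, of large outdegree, such that every rational polyhedron combinatorially equivalent to the feasible region needs $2^{\Omega(m)}$ bits. With two Player 0 nodes, small coefficients always suffice to realize the feasible region. Second, we construct acyclic sink parity games with two choices per Player 0 node in which one run of $O(m)$ steps is already an obstruction. Every linear program that has the strategies of this run as bases, with the same improving variables at each of them, needs $2^{\Omega(m)}$ bits. Our games have distinct priorities, and for such games $2^{O(m)}$ bits suffice.
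\end{abstract}

\section{Introduction}
Strategy improvement and the simplex algorithm both move between combinatorial objects by local exchanges, and hard instances for the first have often been turned into hard instances for the second. For a long time this was done one construction at a time, by replacing the opponent in a game with chance and passing to the linear program (LP) of the resulting Markov decision process (MDP); see for example \cite{FHZ}.

Maat \cite{Maat} made the translation general. He associates an LP with every nondegenerate longest shortest path problem (LSP), a class that includes sink parity games with distinct priorities. Its feasible bases are the admissible strategies, and its improving variables are the improving edges. The translation has since been used to prove lower bounds for classes of pivot rules \cite{DLMM}, and its polyhedra have led to new examples of lopsided and ample sets \cite{Maat,CM}.

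The price is that the weights of the game appear as exponents in the LP. As Maat points out, the coefficients are therefore doubly exponential in general, so the translation gives lower bounds in the number of variables but not directly in the input size.

One may hope that this is a defect of the particular formula. Only signs have to be preserved, and a matrix with $m$ columns leaves much freedom to preserve them. Moreover, large weights do not by themselves force large coefficients. If the opponent has no choices, the game is a deterministic MDP and its weights can go into the objective. We show that with an opponent the hope is false.

\paragraph{Contributions.}
We prove two lower bounds. In both, the LP may have arbitrary rational coefficients, unrelated to those of \cite{Maat}.

The first concerns the feasible region alone (Theorem~\ref{thm:poly} and Corollary~\ref{cor:type}). There are sink parity games with three Player 0 nodes and $m$ edges for which every rational polyhedron of the right combinatorial type needs $2^{\Omega(m)}$ bits. Extended formulations of such a polyhedron do not help. Three nodes is the minimum (Proposition~\ref{prop:two}). A version for LSPs with $O(\log W)$ edges and weights at most $W$ needs entries of $\Omega(W/\log^{13}W)$ bits.

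The second concerns a single run (Theorem~\ref{thm:run}). The game is acyclic and each Player 0 node has two choices, so the feasible region is just a combinatorial cube. The run has $O(m)$ steps. We ask only that its strategies be bases, possibly together with a fixed set of extra variables, and that the same edges be improving at each of them. This already forces $2^{\Omega(m)}$ bits. In particular, there is no polynomial-size way of replacing the opponent by chance that keeps the improving switches (Corollary~\ref{cor:mdp}).

These bounds are close to best possible. By making the parameter of \cite{Maat} explicit, we check that $O(WN^2\log N)$ bits per entry suffice for a nondegenerate LSP with $N$ nodes (Proposition~\ref{prop:upper}). For sink parity games with distinct priorities, the worst-case size is thus $2^{\Theta(m)}$ in both settings.

\paragraph{Related work.}
The use of weights as exponents goes back to Schewe \cite{Schewe} and underlies tropical linear programming \cite{ABGJ14}. Doubly exponential parameters also occur in lower bounds for interior point methods \cite{ABGJ18,KV}. In those works a large parameter is shown to be sufficient in a particular matrix. Here we have to exclude all other matrices.

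The closest earlier lower bound is that of Goodman, Pollack and Sturmfels \cite{GPS}, who showed that order types can require doubly exponential coordinates. It belongs to the circle of ideas around Mn\"ev's universality theorem \cite{Mnev}; see \cite{MM} for later applications. We borrow two ideas from this literature: repeated squaring, and recovering an exact incidence from generic objects on both sides of it. The configurations there are designed freely over the reals. Ours must come from a game, where every sign is decided by a leading term, and tropically realizable order types form a restricted class \cite{ACGG}. We also see only those signs that admissibility or a single run reveals. To our knowledge, no superpolynomial lower bound on the size of such formulations of games was known.

Strongly polynomial algorithms for mean payoff games have recently been announced; see \cite{Comin} and its references. Our results are unconditional and independent of this, as they concern the cost of representing a game and not of solving it.

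\section{Preliminaries}\label{sec:prelim}
\paragraph{Longest shortest path problems} are played on a directed graph with integer weights $w$, whose nodes are Maximizer nodes $\vm$, Minimizer nodes, and a sink $\top$. We ignore the loop at $\top$ throughout. Let $\emx$ be the set of edges leaving $\vm$. A strategy $\sigma\subseteq\emx$ contains one edge for each Maximizer node, and $G_\sigma$ is the graph with the other edges of $\emx$ deleted. The strategy is \emph{admissible} if all cycles of $G_\sigma$ are positive. It is required that an admissible strategy exists, and that the Minimizer has a strategy leaving only negative cycles. The LSP is \emph{nondegenerate} if no cycle has weight zero, and no two internally disjoint paths with the same ends have equal weight.

\paragraph{Strategy improvement} evaluates an admissible $\sigma$ by the least weight $\val_\sigma(v)$ of a $v,\top$-path in $G_\sigma$. An edge $e=(v,v')\in\emx$ is \emph{improving} if $w(e)+\val_\sigma(v')>\val_\sigma(v)$. A \emph{run} is a sequence of admissible strategies, each obtained from the previous one by switching to one improving edge. We do not require it to end at the optimum.

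\paragraph{Sink parity games} carry priorities on the edges, as in \cite{Maat}. They are evaluated as LSPs in which priority $k$ has weight $(-B)^k$ for large $B$, and Player 0 is the Maximizer. Suppose the $m$ priorities are distinct. Then the sign of a signed sum of distinct edges is the sign of its term of highest priority. So the LSP is nondegenerate, and nothing changes if we give the edge with the $i$-th lowest priority the weight $\pm2^i$.

We describe our parity games through weighted graphs. The \emph{parity version} of a weighted graph is obtained by listing the edges in order of nondecreasing $|w|$, and giving the $i$-th edge priority $2i$ if its weight is nonnegative and $2i+1$ otherwise. A signed sum of weights of distinct edges has \emph{leading sign} $+$ if its terms of largest absolute value are all positive, and $-$ if they are all negative. In the parity version, the corresponding sum has that sign.

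\paragraph{Linear programs} have the form $\min\{c^T\xi: A\xi=b,\ \xi\ge0\}$ with $A$ of full row rank. The reduced cost of variable $e$ at a basis $\mathcal B$ is $c_e-c_{\mathcal B}^TA_{\mathcal B}^{-1}A_e$. We isolate two ways in which an LP can mirror a game.

\begin{definition}\label{def:realize}
A pair $(A,b)$ with $A\in\mathbb R^{\vm\times\emx}$ \emph{realizes} an LSP if the supports of the vertices of $\{\xi\ge0:A\xi=b\}$ are exactly the admissible strategies.
\end{definition}

\begin{definition}\label{def:follow}
Consider an LP whose variables include one for every $e\in\emx$. It \emph{follows} a run if there is a set $J$ of further variables such that, for every strategy $\sigma$ of the run, $\sigma\cup J$ is a basis at which an edge $e\in\emx$ has negative reduced cost if and only if it is improving for $\sigma$.
\end{definition}

Definition~\ref{def:follow} does not ask for feasibility, and it says nothing about strategies outside the run.

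\paragraph{The LP of a game.}
Let $\walks^\sigma_{uv}(t)$ be the sum of $t^{-w(P)}$ over all $u,v$-walks $P$ in $G_\sigma$. Let $\minwalks_{uv}(t)$ be the same sum over walks that use only Minimizer edges. In Maat's LP, the column of $e=(v,v')$ has entry $[u=v]-t^{-w(e)}\minwalks_{v'u}(t)$ in row $u$, and we take $b$ to be the all-ones vector. One further row and variable serve only to define the objective, and we eliminate them.

The main theorem of \cite[Section 3]{Maat} says that, for a nondegenerate LSP and large $t$, this LP realizes the LSP and follows every run. Its proof shows that the reduced cost of $e=(v,v')\notin\sigma$ is
\begin{equation}\label{eq:rc}
t^{-w(e)}\walks^\sigma_{v'\top}(t)-\walks^\sigma_{v\top}(t),
\end{equation}
and that $w(e)+\val_\sigma(v')\ne\val_\sigma(v)$. Beyond $t>1$, the size of $t$ is used only to make the series converge and to read the sign of \eqref{eq:rc} from the leading terms.

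\begin{proposition}\label{prop:upper}
For a nondegenerate LSP with $N\ge2$ nodes and weights in $[-W,W]$, $W\geq1$, one may take $t=3N^N$. The entries of the LP then have $O(WN^2\log N)$ bits. For a sink parity game with $m$ edges and distinct priorities, the LP has size $2^{O(m)}$.
\end{proposition}
\begin{proof}
Let $\sigma$ be admissible and $R=N^N$. A walk with $k$ edges in $G_\sigma$ splits into a path and at least $k/N-1$ cycles, each of weight at least $1$. At most $N^k$ such walks start at a given node. So the series converge for $t>R$.

The numbers $w(u,u')+\val_\sigma(u')-\val_\sigma(u)$ are nonnegative integers on the edges of $G_\sigma$, and the edges on which they vanish contain no cycle. Hence a $v,\top$-walk of weight $\val_\sigma(v)+j$ has fewer than $(j+1)N$ edges, and there are at most $R^{j+1}$ such walks. For $t=3R$ we get
\[
1\le t^{\val_\sigma(v)}\walks^\sigma_{v\top}(t)\le\sum_{j\ge0}R^{j+1}t^{-j}<t .
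\]
So the leading terms decide the sign of \eqref{eq:rc}. Finally, the values $\minwalks_{uv}(t)$ are the entries of $(I-K)^{-1}$, where $K_{uv}=t^{-w(u,v)}$ on Minimizer edges and $K_{uv}=0$ elsewhere. Cramer's rule gives the bound on the bits. For the parity game we may take $W=2^m$.
\end{proof}

\section{From signs to large numbers}\label{sec:tests}
Both lower bounds rest on one list of sign conditions on vectors in $\mathbb R^3$. Fix an even $n\ge6$, and put
\[
\omega_k=2^{k+1}-2,\qquad I_n=\{\pm\omega_k,\ \pm(\omega_k+1):0\le k\le n\},\qquad M=2^{n+2}.
\]
We use \emph{symbols} $x_p,y_p,z_p$ for $p\in I_n$, and one special symbol $z_*$. A \emph{test} is a triple $(p,q,r)$, standing for the symbols $x_p,y_q,z_r$, and is either positive or negative.

\begin{itemize}
\item The \emph{ordinary} tests are
\[
\pm(\omega_{k+1},-\omega_k,-\omega_k-1)\quad(0\le k<n),\qquad
\pm(\omega_k,0,-\omega_k-1)\quad(0\le k\le n),
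\]
and the triples obtained from these by exchanging the first two entries. The sign of such a test is $p+q+r\in\{1,-1\}$. It has a unique entry of largest absolute value, and this entry has the sign of the test.
\item The \emph{special} tests are $(0,0,*)$, which is positive, and $(\omega_6,-\omega_1,*)=(126,-2,*)$ and $(-\omega_4,\omega_3,*)=(-30,14,*)$, which are negative. A special test is positive exactly when both $p+q+1$ and $q+1$ are positive.
\end{itemize}

The ordinary tests force a sequence of logarithms to double. This alone does not force large numbers, since the logarithms could start exponentially close to zero. The special tests prevent that.

\begin{lemma}\label{lem:growth}
Suppose the symbols are assigned vectors
\[
x_p=(1,-\alpha_p,0),\quad y_q=(0,1,-\beta_q),\quad z_r=(-\gamma_r,0,1),\quad z_*=(-\gamma,-\gamma',1)
\]
with $\alpha_p,\beta_q,\gamma_r\ge0$ and $\gamma,\gamma'\in\mathbb R$. Suppose $\det(x_p,y_q,z_r)>0$ for every positive test and $\det(x_p,y_q,z_r)\le0$ for every negative test. Then $\alpha_0>0$ and $\alpha_{-\omega_n}/\alpha_0>2^{2^{n-6}}$.
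\end{lemma}
\begin{proof}
The determinant is $1-\alpha_p\beta_q\gamma_r$ for an ordinary test and $1-\beta_q(\alpha_p\gamma+\gamma')$ for a special one. Every $\pm\omega_k$ is the first entry of a negative ordinary test, and also the second entry of one. So all $\alpha_{\pm\omega_k}$ and $\beta_{\pm\omega_k}$ are positive. For even $k$ define
\[
\theta_k^+=\log_2(\alpha_0/\alpha_{\omega_k}),\qquad \theta_k^-=\log_2(\alpha_{-\omega_k}/\alpha_0),
\]
and for odd $k$ use $\beta$ in place of $\alpha$. Put $D_k=\theta_k^++\theta_k^-$.

\emph{Doubling.} Let $k<n$ be odd. The test $(\omega_{k+1},-\omega_k,-\omega_k-1)$ is positive and $(0,\omega_k,-\omega_k-1)$ is negative. They share their third entry, so $\alpha_{\omega_{k+1}}\beta_{-\omega_k}<\alpha_0\beta_{\omega_k}$. The negatives of these two triples give $\alpha_0\beta_{-\omega_k}<\alpha_{-\omega_{k+1}}\beta_{\omega_k}$. For even $k$ we exchange the first two entries. In both cases
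\begin{equation}\label{eq:double}
\theta_{k+1}^+>D_k\quad\text{and}\quad\theta_{k+1}^->D_k,\qquad\text{hence}\quad D_{k+1}>2D_k .
\end{equation}
Since $D_0=0$, all $\theta_k^\pm$ with $k\ge1$ are positive. In particular,
\[
\theta_1^-<D_1<D_2<\theta_3^+,\qquad \theta_6^+>D_5>2D_4>2\theta_4^- .
\]

\emph{Getting started.} With $\lambda=\alpha_0\beta_0\gamma$ and $\mu=\beta_0\gamma'$, the special tests read
\[
\lambda+\mu<1,\qquad 2^{-\theta_6^+}\lambda+\mu\ge2^{-\theta_1^-},\qquad 2^{\theta_4^-}\lambda+\mu\ge2^{\theta_3^+}.
\]
Eliminating $\mu$ and using $1-2^{-\theta}\le2^\theta-1$, we obtain
\[
\lambda\bigl(1-2^{-\theta_6^+}\bigr)<1-2^{-\theta_1^-}<2^{\theta_3^+}-1<\lambda\bigl(2^{\theta_4^-}-1\bigr).
\]
The last inequality shows $\lambda>0$. So $s=2^{\theta_4^-}>1$ satisfies $1-s^{-2}<s-1$, that is, $s^2>s+1>2$. Hence $D_4>\theta_4^->\frac12$. By \eqref{eq:double}, $\theta_n^->D_{n-1}>2^{n-5}D_4>2^{n-6}$.
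\end{proof}

A game cannot force the exact zeros in Lemma~\ref{lem:growth}, but it can force two vectors to lie on opposite sides of a coordinate plane. A \emph{split family} consists of two vectors for each symbol other than $z_*$, with the following signs:
\[
\begin{array}{lll}
x_p^+:(>0,\le0,>0)\quad& y_q^+:(>0,>0,\le0)\quad& z_r^+:(\le0,>0,>0)\\
x_p^-:(>0,\le0,\le0)& y_q^-:(\le0,>0,\le0)& z_r^-:(\le0,\le0,>0).
\end{array}
\]
The three columns are cyclic shifts of each other. The \emph{merged} vector
\begin{equation}\label{eq:merge}
\hat x_p=(x_p^+)_3\,x_p^--(x_p^-)_3\,x_p^+
\end{equation}
is a nonzero nonnegative combination of $x_p^+$ and $x_p^-$, and it is a positive multiple of $(1,-\alpha_p,0)$ for some $\alpha_p\ge0$. We define $\hat y_q$ and $\hat z_r$ cyclically.

\section{Strategies and polyhedra}\label{sec:poly}
In this section we show that the set of admissible strategies alone can force large coefficients.

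\paragraph{The game.}
There are three Maximizer nodes $X,Y,Z$, in this cyclic order. Every Maximizer edge has weight $0$ and leads to a Minimizer node of its own, which has an edge of weight $0$ to $\top$. That node may also have a \emph{forward} edge to the next Maximizer node and a \emph{backward} edge to the previous one. The edges of $X$ are as follows, where $p$ ranges over $I_n$ and a dash means that the edge is absent.
\[
\begin{array}{l|cccc}
\text{edge of }X& o_X& h_X& x_p^+& x_p^-\\\hline
\text{forward weight}& \text{--}& -2M& p& p\\
\text{backward weight}& \text{--}& \text{--}& \text{--}& M
\end{array}
\]
The nodes $Y$ and $Z$ have edges $o_Y,h_Y,y_q^\pm$ and $o_Z,h_Z,z_r^\pm$ defined in the same way. The node $Z$ has one more edge $z_*$, whose forward and backward weights are both $1$. The graph has $O(n)$ edges. Each player can avoid all cycles, by using the edges $o_v$ or the edges to $\top$.

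Let $\Gamma_n$ be the parity version of this graph. We also use a nondegenerate LSP $\Gamma_n'$ on the same graph, in which every cycle of nonzero weight keeps its sign. It is constructed in Section~\ref{sec:degeneracy}.

\begin{lemma}\label{lem:adm}
The following hold in both $\Gamma_n$ and $\Gamma'_n$.
\begin{enumerate}
\item A strategy whose edges belong to the three symbols of a test is admissible if and only if the test is positive. It is admissible after replacing its $Z$-edge by $o_Z$.
\item Let $x^\pm=x_p^\pm$, let $y$ be any $y_q^\pm$, and let $z$ be any $z_r^\pm$ or $z_*$. Then $(x^+,o_Y,h_Z)$ and $(x^-,o_Y,z)$ are admissible, while $(x^-,o_Y,h_Z)$ and $(x^+,y,h_Z)$ are not. Leaving $z_*$ aside, the same holds after a cyclic shift of the nodes.
\end{enumerate}
\end{lemma}
\begin{proof}
A cycle of $G_\sigma$ uses three forward edges, three backward edges, or one of each. In item 1, a cycle that uses a weight $M$ is positive. The remaining cycles have weight $p+q+r$ for an ordinary test, and weights $p+q+1$ and $q+1$ for a special test. They all pass through $Z$. In item 2, the first strategy has no cycle, and the second has a single cycle, of weight $M+r$ or $M+1$. The last two have cycles of weight $M-2M$ and $p+q-2M$. Every sum we used is nonzero and has the same sign as its leading sign, so the conclusions hold in both games.
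\end{proof}

\begin{theorem}\label{thm:poly}
If a real pair $(A,b)$ realizes $\Gamma_n$ or $\Gamma_n'$, then the absolute values of two nonzero $3\times3$ minors of $A$ have ratio at least $2^{2^{n-8}-1}$. In particular, if $A$ is rational, then one of its entries has $\Omega(2^n)$ bits.
\end{theorem}
\begin{proof}
We identify each Maximizer edge with its column of $A$. The columns of an admissible strategy form a basis, and $b$ is a strictly positive combination of them.

\emph{Step 1: determinants.} Let $\sigma$ be admissible, and let $\sigma'$ arise from it by replacing $e$ by another edge $e'$ of the same node. Write $e'=\sum_{f\in\sigma}u_ff$. We claim:
\begin{equation}\label{eq:pivot}
\text{if $\sigma'$ is admissible then $u_e>0$, and otherwise $u_f\le0$ for all $f\in\sigma$.}
\end{equation}
For the first part, write $b$ as a positive combination of $\sigma'$ and read off the coefficient of $e$ in the basis $\sigma$. It is positive, and it is a positive multiple of $u_e$. For the second part, suppose some $u_f>0$. The ratio test then leads to a vertex whose support contains $e'$ and lies in $\sigma\cup\{e'\}$. This support is an admissible strategy, so it is $\sigma'$.

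Replacing an edge by $o_v$ preserves admissibility. So by \eqref{eq:pivot}, all admissible strategies have the same sign of determinant, with columns in the order $X,Y,Z$. After negating a row of $(A,b)$ if necessary, this sign is positive. By \eqref{eq:pivot} again, a non-admissible strategy that differs from an admissible one in one edge has determinant at most $0$. By Lemma~\ref{lem:adm}, the determinant of any three columns belonging to the symbols of a test is therefore $>0$ for a positive test and $\le0$ for a negative test.

\emph{Step 2: new coordinates.} Define a linear map $\Phi=(\varphi_1,\varphi_2,\varphi_3)$ on $\mathbb R^3$ by
\[
\varphi_1=\det(h_X,\cdot\,,o_Z),\qquad\varphi_2=\det(o_X,h_Y,\cdot),\qquad\varphi_3=\det(\cdot\,,o_Y,h_Z).
\]
We determine the signs of $\varphi_3$, in the notation of item 2 of Lemma~\ref{lem:adm}.
\begin{itemize}
\item Step 1 gives $\varphi_3(x^+)>0\ge\varphi_3(x^-)$.
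\item Since $b$ is a positive combination of $x^+,o_Y,h_Z$, we have $\varphi_3(b)>0$.
\item By \eqref{eq:pivot}, $y$ is a nonpositive combination of $x^+,o_Y,h_Z$. So $\varphi_3(y)\le0$.
\item Since $b$ is a positive combination of $x^-,o_Y,z$, and $\varphi_3(b)>0\ge\varphi_3(x^-)$, we have $\varphi_3(z)>0$.
\end{itemize}
The cyclic shifts of these statements give the signs of $\varphi_1$ and $\varphi_2$. Thus the vectors $\Phi x_p^\pm,\Phi y_q^\pm,\Phi z_r^\pm$ form a split family. Also $\Phi b>0$, and $\Phi z_*$ has a positive third coordinate.

Next we show $\det\Phi>0$. Let $B=(x_0^-,y_0^-,z_1^-)$, which is admissible, and write $b=B\xi$ with $\xi>0$. The matrix $\Phi B\operatorname{diag}(\xi)$ has nonpositive off-diagonal entries and positive row sums. It is strictly diagonally dominant with positive diagonal, so its determinant is positive. As $\det B>0$, the claim follows.

\emph{Step 3: counting bits.} By Step 1, $\det\Phi>0$ and multilinearity, the merged vectors of the split family and $\Phi z_*$ satisfy the determinant conditions of Lemma~\ref{lem:growth}. After positive scaling they have the form required there.

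Let $\Delta$ and $\delta$ be the largest and smallest absolute values of nonzero $3\times3$ minors of $A$. The coordinates of $\Phi x_p^\pm$ are such minors or zero. By \eqref{eq:merge}, each of the first two coordinates of $\hat x_p$ is a sum of two products of minors, and the two products do not have opposite signs. If the coordinate is nonzero, its absolute value therefore lies in $[\delta^2,2\Delta^2]$. Lemma~\ref{lem:growth} gives
\[
2^{2^{n-6}}<\alpha_{-\omega_n}/\alpha_0\le4(\Delta/\delta)^4,
\]
which is the first claim. If all numerators and denominators in $A$ have at most $L$ bits, then $\Delta/\delta\le2^{12L+3}$, which gives the second.
\end{proof}

The lower bound does not depend on the way the polyhedron is presented.

\begin{corollary}\label{cor:type}
Let $P$ be the feasible region of Maat's LP for $\Gamma_n$. Every system of rational linear inequalities whose solution set, or a coordinate projection of it, is combinatorially equivalent to $P$ has encoding length $2^{\Omega(n)}$.
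\end{corollary}
\begin{proof}
Let $k=|\emx|$. All vertices of $P$ are nondegenerate, and every edge of $\emx$ is missing from some admissible strategy. So $P$ has dimension $k-3$, and its facets are the $k$ sets $P\cap\{\xi_e=0\}$.

Let the system have length $L$, and let $Q$ be its solution set or the projection in question. Facet complexity and vertex complexity of a rational polyhedron in $\mathbb R^d$ are within a factor $4d^2$ of each other \cite[Theorem 10.2]{Schrijver}, and projecting does not increase vertex complexity. So the affine hull and the $k$ facets of $Q$ have descriptions of length polynomial in $L$ and $k$. Since $Q$ has a vertex, the map sending a point of its affine hull to its $k$ slacks is injective. It maps $Q$ onto a polyhedron $\{\xi\ge0:A\xi=b\}$ with three equations, which Gaussian elimination finds with polynomial length. This pair realizes $\Gamma_n$, so Theorem~\ref{thm:poly} applies.
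\end{proof}

Three Maximizer nodes cannot be replaced by two.

\begin{proposition}\label{prop:two}
Every LSP with one or two Maximizer nodes is realized by an integer pair $(A,b)$ with entries of absolute value at most $|\emx|$.
\end{proposition}
\begin{proof}
Call an edge \emph{usable} if it lies in some admissible strategy. With one node, take $b=1$ and entries $1$ for usable edges and $-1$ for the others.

With two nodes, let $d(e)$ be the least weight of a walk that starts with $e$ and continues along Minimizer edges to the other Maximizer node, or $\infty$ if there is none. Let $e$ and $f$ be usable edges of the first and second node. Cycles of $G_{\{e,f\}}$ that miss a Maximizer node are positive. So $\{e,f\}$ is admissible if and only if $-d(e)<d(f)$. Sort all the values $-d(e)$ and $d(f)$ together, and let $k_e$ and $k_f$ be their ranks, with equal values getting equal ranks. Take the columns $(1,-k_e)$ and $(-1,k_f)$, take $(-1,-1)$ for edges that are not usable, and let $b=(1,1)$.

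The support of a vertex has size at most two and must contain a usable edge of each node. On the support $\{e,f\}$ the equations say $\xi_e=1+\xi_f$ and $(k_f-k_e)\xi_f=1+k_e$. They have a positive solution exactly when $k_e<k_f$.
\end{proof}

\subsection{Handling degeneracy}\label{sec:degeneracy}
It remains to construct $\Gamma_n'$. The usual perturbation by powers of two would multiply the weights by $2^{\Theta(n)}$. We can do better because paths and cycles in our graph have at most seven edges.

Choose numbers $\varepsilon(e)\in\{1,\dots,K\}$ one edge at a time, avoiding all signed sums of at most $13$ earlier choices. This is possible with $K=O(n^{13})$. Give $e$ the weight $15Kw(e)+\varepsilon(e)$. A nonempty signed sum of at most $14$ distinct edges is now nonzero, and it keeps its sign if it was nonzero before. So $\Gamma_n'$ is nondegenerate and has the property we used.

Its largest absolute weight $W$ satisfies $2^n\le W=O(n^{13}2^n)$, and it has $O(\log W)$ edges. By Theorem~\ref{thm:poly}, every rational realization has an entry of $\Omega(W/\log^{13}W)$ bits. So on this family, the linear dependence on $W$ in Proposition~\ref{prop:upper} is optimal up to a polylogarithmic factor.

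\section{Runs and reduced costs}\label{sec:run}
We now turn to games in which all strategies are admissible and every Player 0 node has two edges. The feasible region is then a combinatorial cube and forces nothing, so the obstruction must come from the reduced costs.

\begin{theorem}\label{thm:run}
For every even $n\ge6$ there is an acyclic sink parity game with $O(n)$ edges, distinct priorities and two edges at every Player 0 node, and a run of length $O(n)$ in it, with the following property. If an LP with integer $A$ and $c$ follows this run, then the matrix $\binom{c^T}{A}$ has a minor of absolute value at least $2^{2^{n-9}-1}$. Every rational LP that follows the run has encoding length $2^{\Omega(n)}$.
\end{theorem}

The idea is dual to that of Section~\ref{sec:poly}. Symbols become nodes that compare the valuations of three main nodes $X,Y,Z$. A clock makes the main nodes run through one set of valuations for each test. The difficulty is that, in an arbitrary LP, the clock may influence the comparisons in an arbitrary way. We cancel this influence by reversing the outcome of each comparison before the clock moves on.

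We first choose the valuations. Half-integers are harmless here, as we only use the parity version.

\begin{lemma}\label{lem:pot}
For every test $(p,q,r)$ there are numbers $\pi(X),\pi(Y),\pi(Z)$ of absolute value less than $M$ such that
\[
p+\pi(Y)-\pi(X),\qquad q+\pi(Z)-\pi(Y),\qquad r+\pi(X)-\pi(Z)
\]
all have the sign of the test as leading sign. For a special test, the condition on the third sum is replaced by the following. Of the sums $1+\pi(X)-\pi(Z)$ and $1+\pi(Y)-\pi(Z)$, both have leading sign $+$ if the test is positive, and at least one has leading sign $-$ if it is negative.
\end{lemma}
\begin{proof}
For an ordinary test, place $p,q,r$ on the arcs $XY$, $YZ$, $ZX$. Let $\epsilon\mu$ be the entry of largest absolute value $\mu$, where $\epsilon$ is the sign of the test. Set $\pi=\epsilon(\mu-\frac12)$ at the tail of its arc, $\pi=-\epsilon(\mu-\frac12)$ at the head, and $\pi=0$ at the third node. The leading term is $\epsilon\mu$ on this arc and $\epsilon(\mu-\frac12)$ on the other two. For the tests $(0,0,*)$, $(126,-2,*)$ and $(-30,14,*)$, take $\pi=(-\frac12,0,\frac12)$, $(127,0,\frac32)$ and $(-\frac{59}2,\frac{59}2,0)$, respectively.
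\end{proof}

\paragraph{The game.}
Assign the even times $2,4,\dots,T$ bijectively to the tests and to the three nodes $X,Y,Z$. If time $i$ is assigned to a test, let $S_i=\{X,Y,Z\}$ and take $\pi_i$ from Lemma~\ref{lem:pot}. If it is assigned to a node $v$, let $S_i=\{v\}$ and $\pi_i(v)=0$. An even time is \emph{relevant} to a symbol if it is assigned to a node, or to a test containing that symbol.

Every Maximizer node has an \emph{off} edge and an \emph{on} edge. For a main node or tester $v$, these have weight $0$ and lead to Minimizer nodes $v_0$ and $v_1$ of its own. The game is the parity version of the following graph.

\begin{itemize}
\item \emph{The clock} has Maximizer nodes $C_1,\dots,C_T$ and Minimizer nodes $C_{T+1},U_0,\dots,U_T$. The off edge of $C_i$ goes to $C_{i+1}$ with weight $0$, and its on edge goes to $\top$ with weight $(T+4+i)M$. The only edge of $C_{T+1}$ goes to $\top$ with weight $0$. The only edge of $U_i$ goes to $C_{i+1}$ with weight $(4+i)M$.
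\item \emph{The main nodes} are $X,Y,Z$. For each of them, $v_0$ has an edge of weight $3M$ to every $U_i$. The node $v_1$ has an edge of weight $\pi_i(v)$ to $U_i$ for every even time $i$ with $v\in S_i$.
\item \emph{The testers} come in pairs, whose members have index $\kappa=0$ and $\kappa=1$. There is one pair for each of $x_p^\pm,y_q^\pm,z_r^\pm$ and $z_*$. For a tester $\ell$ of $x_p^\pm$, there are edges $\ell_0\to X$ of weight $0$ and $\ell_1\to Y$ of weight $p$. There is also an edge of weight $M$ to $Z$, which leaves $\ell_0$ for $x_p^+$ and $\ell_1$ for $x_p^-$. The testers of $y_q^\pm$ and $z_r^\pm$ are defined cyclically. A tester of $z_*$ has an edge $\ell_0\to Z$ of weight $0$ and edges $\ell_1\to X$ and $\ell_1\to Y$ of weight $1$.
\end{itemize}

Finally we connect the testers to the clock. Let $i$ be relevant to the symbol of $\ell$. We say that $\ell$ is \emph{expected} at time $i$ if $i$ is assigned to a positive test, or to a node $v$ such that the edge to $v$ leaves $\ell_0$. We add an edge of weight $2M$ to $U_i$, leaving $\ell_1$ if $\ell$ is expected at time $i$ and leaving $\ell_0$ otherwise. We also add an edge $\ell_\kappa\to U_0$ of weight $2M$.

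The graph is acyclic. It has $O(n)$ edges, since there are $O(n)$ symbols and tests, and each test involves at most twelve testers.

Let $\rho_0$ be the strategy in which all nodes are off. For an even time $i\geq2$, let $\rho_i$ have only $C_i$ on, and let $\sigma_i$ have only $C_i$ and the nodes of $S_i$ on.

\begin{lemma}\label{lem:run}
There is a run of length $O(n)$ that starts at $\rho_0$ and visits $\sigma_i$ and $\rho_i$ for all $i=2,4,\dots,T$. Moreover:
\begin{enumerate}
\item The off edges of the nodes in $S_i$ are improving for $\sigma_i$. The off edge of $C_i$ is improving for neither $\sigma_i$ nor $\rho_i$.
\item The on edge of a tester is improving for $\rho_0$ if and only if $\kappa=0$.
\item Let $i$ be relevant to the symbol of a tester. If the tester is expected at time $i$, its on edge is improving for $\sigma_i$ and not for $\rho_i$. Otherwise it is improving for $\rho_i$ and not for $\sigma_i$.
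\end{enumerate}
\end{lemma}
\begin{proof}
Say that it is time $i$ if $C_i$ is the only clock node that is on, and time $0$ if none is. Every path from a main node or tester to $\top$ passes through exactly one $U_j$. At time $i$, a path through $U_i$ is lighter than a path through any other $U_j$. Indeed, their difference is led by the edge leaving $U_j$ if $j>i$, and by the on edge of $C_i$ if $j<i$. So whenever $U_i$ can be reached, we only need to compare paths to $U_i$.

To advance from time $j-1$ to time $j$, we switch $C_j$ on and then, if $j>1$, switch $C_{j-1}$ off. Both switches are improving, because the on edge of $C_j$ leads both comparisons. For the same reason, the off edge of $C_j$ is not improving at time $j$.

For $i=2,4,\dots,T$ in turn, the run does the following. It advances to time $i-1$ and switches on the nodes $v\in S_i$. These switches are improving, since $v_0$ has an edge to $U_{i-1}$ and $v_1$ does not. It then advances to time $i$, reaching $\sigma_i$. Finally it switches off the nodes of $S_i$, reaching $\rho_i$. These switches are improving since $|\pi_i(v)|<3M$. This gives the run and item 1.

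The on edge of a tester $\ell$ is improving exactly when the lightest path from $\ell$, allowing either first edge, passes through $\ell_0$. For $\rho_0$, and for $\rho_i$ with $i$ relevant, the lightest path uses the direct edge of weight $2M$, because the paths through main nodes contain a weight $3M$. This gives item 2 and the claims about $\rho_i$.

For $\sigma_i$ with $i$ assigned to a node $v$, the lightest path passes through $v$, because all other paths contain a weight $2M$ or $3M$. For $\sigma_i$ with $i$ assigned to a test, the lightest path avoids the weights $M$ and $2M$. The differences between the remaining paths through $\ell_1$ and through $\ell_0$ are the sums in Lemma~\ref{lem:pot}, up to edges of weight $0$. In both cases, the lightest path passes through $\ell_0$ exactly when $\ell$ is expected.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:run}]
Take an LP that follows the run of Lemma~\ref{lem:run}. Let $g_e(\sigma)$ be minus the reduced cost of $e$ at the basis $\sigma\cup J$. So $g_e(\sigma)>0$ if and only if $e$ is improving for $\sigma$. In subscripts, a Maximizer node stands for its off edge.

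Let $\mathcal B=\rho_0\cup J$, and write $A_e=\sum_{f\in\mathcal B}\tau_{fe}A_f$. Then $g_e(\sigma)-\sum_{f\in\mathcal B}\tau_{fe}g_f(\sigma)=\sum_{f\in\mathcal B}\tau_{fe}c_f-c_e$ does not depend on $\sigma$. As basic variables have reduced cost zero, we get
\begin{equation}\label{eq:affine}
g_e(\sigma)=g_e(\rho_0)+\sum_{v\text{ on in }\sigma}\tau_{ve}\,g_v(\sigma).
\end{equation}

\emph{Step 1: removing the constant term.} Consider a pair of testers, with on edges $e$ for $\kappa=0$ and $e'$ for $\kappa=1$. By item 2 of Lemma~\ref{lem:run}, $g_e(\rho_0)>0\ge g_{e'}(\rho_0)$. So
\[
F=g_e(\rho_0)\,g_{e'}-g_{e'}(\rho_0)\,g_e
\]
is a nonzero nonnegative combination of $g_e$ and $g_{e'}$. We have $F(\sigma)>0$ if both edges are improving for $\sigma$, and $F(\sigma)\le0$ if neither is. By \eqref{eq:affine},
\[
F(\sigma)=\sum_{v\text{ on in }\sigma}\lambda_vg_v(\sigma),\qquad\text{where }\lambda_v=g_e(\rho_0)\tau_{ve'}-g_{e'}(\rho_0)\tau_{ve}.
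\]
We associate the vector $\Lambda=(\lambda_X,\lambda_Y,\lambda_Z)$ with the pair.

\emph{Step 2: removing the clock.} Let $i$ be relevant to the symbol of the pair, and put $\eta_i=(g_X(\sigma_i),g_Y(\sigma_i),g_Z(\sigma_i))$. By item 1, $\eta_i$ is positive on $S_i$, and it is zero elsewhere. Also $g_{C_i}(\sigma_i)\le0$ and $g_{C_i}(\rho_i)\le0$.

In fact $g_{C_i}(\rho_i)<0$. Otherwise \eqref{eq:affine} would give $g_e(\rho_i)=g_e(\rho_0)>0$ and $g_{e'}(\rho_i)=g_{e'}(\rho_0)\le0$, whereas by item 3 both edges or neither are improving for $\rho_i$. Eliminating $\lambda_{C_i}$ from the formulas for $F(\sigma_i)$ and $F(\rho_i)$, we obtain
\[
\langle\Lambda,\eta_i\rangle=F(\sigma_i)-\frac{g_{C_i}(\sigma_i)}{g_{C_i}(\rho_i)}\,F(\rho_i).
\]
The fraction is nonnegative. By item 3, it follows that
\begin{equation}\label{eq:expected}
\langle\Lambda,\eta_i\rangle>0\iff\text{the pair is expected at time }i .
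\end{equation}

\emph{Step 3: the tests.} At the times assigned to $X,Y,Z$, \eqref{eq:expected} says that $\lambda_v>0$ exactly when the edge to $v$ leaves $\ell_0$. So the vectors $\Lambda$ of the pairs for $x_p^\pm,y_q^\pm,z_r^\pm$ form a split family, and the vector for $z_*$ has signs $(\le0,\le0,>0)$. After merging and scaling, we have vectors of the form in Lemma~\ref{lem:growth}, with $\gamma,\gamma'\ge0$.

Take a test $(p,q,r)$, and let $\eta=(\eta_X,\eta_Y,\eta_Z)>0$ be the vector of its time. Write its third vector as $(-a,-a',1)$, where $a,a'\ge0$. If the test is positive, \eqref{eq:expected} gives
\[
\eta_X>\alpha_p\eta_Y,\qquad\eta_Y>\beta_q\eta_Z,\qquad\eta_Z>a\eta_X+a'\eta_Y .
\]
Hence $1-\beta_q(\alpha_pa+a')>0$, and this number is the determinant of the test. If the test is negative, the three inequalities hold with $\le$ in place of $>$, and the determinant is at most $0$. So Lemma~\ref{lem:growth} applies.

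\emph{Step 4: counting bits.} Let $A$ and $c$ be integer, and let $\Delta$ bound the absolute values of the minors of $\binom{c^T}{A}$. By Cramer's rule, the numbers $\tau_{ve}\det A_{\mathcal B}$ and $g_e(\rho_0)\det A_{\mathcal B}$ are integers of absolute value at most $\Delta$. So the vectors $(\det A_{\mathcal B})^2\Lambda$ have integer entries of absolute value at most $2\Delta^2$, and merging them gives integer entries of absolute value at most $8\Delta^4$. Therefore
\[
2^{2^{n-6}}<\alpha_{-\omega_n}/\alpha_0\le64\Delta^8,
\]
which gives $\log_2\Delta>2^{n-9}-1$. For a rational LP of length $L$, we multiply $A$ and $c$ by the product of all denominators. This keeps the signs of the reduced costs, and Hadamard's inequality gives $\log\Delta=O(L^2)$. So $L=2^{\Omega(n)}$.
\end{proof}

Since Definition~\ref{def:follow} asks so little, the theorem also covers two other common targets of reductions from games.

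\begin{corollary}\label{cor:mdp}
Consider the game and run of Theorem~\ref{thm:run}. Each of the following has encoding length $2^{\Omega(n)}$.
\begin{enumerate}
\item A rational discounted MDP whose states are the Player 0 nodes, with their edges as actions, and any number of states with a single action, and in which each strategy of the run has the same improving switches as in the game.
\item A rational linear complementarity problem $s=q+Hu$ with a P-matrix $H$ and one pair $(u_v,s_v)$ for the off and on edge of each Player 0 node, with the following property. For each strategy $\sigma$ of the run, setting the variables of $\sigma$ to zero makes exactly the variables of the improving edges negative.
\end{enumerate}
\end{corollary}
\begin{proof}
In the flux LP of an MDP, policies are bases and improving switches are the variables of negative reduced cost. So this LP follows the run, with $J$ the set of actions of the extra states. For item 2, take $A=(I\mid H^T)$ and $c=(0,q)$. Every strategy is a basis because $H$ is a P-matrix. For a dual vector $y$, the reduced costs are $u=-y$ and $s=q+Hu$. So this LP follows the run as well.
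\end{proof}

The signs in item 2 are those that define the usual cube orientation of a complementarity problem \cite{SW}. Games do have P-matrix formulations of polynomial size in which the nodes of both players get a pair of variables \cite{JS}. The corollary shows that the opponent's pairs cannot in general be eliminated at polynomial cost while keeping the improving switches.

\section{Discussion and future work}
We showed that the doubly exponential coefficients in the translation of \cite{Maat} cannot be avoided in the worst case. They are forced by the admissible strategies alone, and also by the improving edges along one short run. So no general translation with either property has polynomial size. Our games are easy to solve, and particular games may of course have small translations.

Theorem~\ref{thm:poly} uses nodes of large outdegree. The usual gadget makes the game binary, but a realization of the binary game need not come from a realization of the original one. We do not know whether the hypercubelike polyhedra of binary games can need exponentially many bits when no objective is prescribed.

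Theorem~\ref{thm:run} prescribes the whole set of improving edges at each step, which is the information that a combinatorial pivot rule acts on. It remains open whether the sequence of bases alone can force large coefficients for a run that comes from a game. Our bounds also do not apply to simulations in which auxiliary variables enter and leave the basis.

Finally, for nondegenerate LSPs with $m$ edges and unrestricted weights, the lower bounds above remain $2^{\Omega(m)}$, while Proposition~\ref{prop:upper} depends on the weights. It would be interesting to know whether such games can need $2^{\omega(m)}$ bits, and so be strictly more expensive to represent than parity games with distinct priorities.

\end{document}
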